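\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{A short proof of the irreducibility and aperiodicity of nonsmooth state-space models on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gissler, Durmus and Auger on Markov chains $\phi_{k+1}=F(\phi_k,\alpha(\phi_k,\xi_{k+1}))$ with a locally Lipschitz update $F$ on a manifold. The theorem states that a rank condition at one globally attracting state makes the chain a $\varphi$-irreducible T-chain whose compact sets are petite. If that state is steadily attracting, the chain is aperiodic and its compact sets are small.

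Under the same assumptions, we construct a single open small set, using Brouwer's fixed point theorem and an elementary inequality between kernels. All the conclusions follow directly from this set. The proof needs no inverse or implicit function theorem, no calculus of Clarke Jacobians, and no result from the theory of irreducible Markov chains.
\end{abstract}

\section{Introduction}

Let $\{\phi_k\}_{k\in\mathbb N}$ be a Markov chain on a space $\X$, generated by
\begin{equation}\label{eq:model}
\phi_{k+1}=F\big(\phi_k,\alpha(\phi_k,\xi_{k+1})\big).
\end{equation}
Here the $\xi_k$ are i.i.d.\ in a measurable space $\mathsf U$ and independent of $\phi_0$, the map $\alpha\colon\X\times\mathsf U\to\W$ is measurable, and $F\colon\X\times\W\to\X$ is continuous. Evolution strategies such as CMA-ES lead to chains of this form, with a discontinuous $\alpha$ that ranks candidate solutions. Before a drift criterion can be applied to such a chain, one has to prove irreducibility and aperiodicity and to identify small sets.

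These properties can be read from the deterministic system in which the second argument of $F$ is a control. For infinitely differentiable $F$ and $\alpha(x,\xi)=\xi$, this was shown by Meyn and Caines \cite{MC}; see also \cite[Chapter~7]{MT}. Chotard and Auger \cite{CA} treated \eqref{eq:model} with $F$ of class $C^1$ on open subsets of Euclidean spaces, and introduced steadily attracting states. Gissler, Durmus and Auger \cite{GDA} then allowed $\X$ and $\W$ to be manifolds and $F$ to be locally Lipschitz. Their theorem is the basis of the analysis of CMA-ES in \cite{GWAH}.

The proof in \cite{GDA} is the only one we know of in this generality. It develops a chain rule and inverse and implicit function theorems for Clarke Jacobians on manifolds. It propagates the rank condition to all states, and builds a small set around each of them by a nonsmooth change of variables. Aperiodicity is obtained from exactly attainable states and the arithmetic of their return times. Several results from \cite[Chapters~5 and~6]{MT} complete the argument.

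Our purpose is to prove the same theorem without these steps. We work near the attracting state $x^*$ only, and we never invert the control map. In suitable coordinates, this map is uniformly close to a projection when the initial state is near $x^*$, so by Brouwer's theorem its image contains a fixed ball. As the map is Lipschitz, each subset of that ball has a preimage of at least proportional volume. If the reference measure of the noise is a Riemannian volume, this already gives a small neighborhood of $x^*$. For the general reference measures allowed in \cite{GDA} an error term remains, which we remove by squaring a kernel. The theorem then follows from one inequality, \eqref{eq:key}.

Most of these ideas have precedents. The closest is the work of Durmus, Moulines and Saksman \cite[Section~4]{DMS}, who combine degree theory with a Lipschitz volume bound to obtain small sets for iterative models on $\R^d$. Our Lemma~\ref{lem:cover} is a local form of their idea, with the covering supplied by the rank condition. Brouwer's theorem is a classical substitute for the inverse function theorem \cite{Halkin}, and the same covering property underlies solid controllability; see \cite{Shirikyan} and \cite[Appendix~A.2]{MNR}. Composing kernels to obtain a minorization is the idea behind the usual existence theorem for small sets \cite[Section~5.2]{MT}, \cite{KM}. Finally, the passage from an accessible open small set to global properties is standard \cite{MT,BH}. We prove what we need of each. Our contribution is to combine them into a direct proof under the assumptions of \cite{GDA}.

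Section~\ref{sec:main} gives the setting and the statement. Section~\ref{sec:examples} contains two examples that explain the form of the argument but are not used in it. The whole proof is in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{The model and assumptions}

The spaces $\X$ and $\W$ are smooth manifolds of dimensions $n$ and $q$, with their Borel $\sigma$-fields, and $P$ is the Markov kernel of \eqref{eq:model}. We write $\Leb$ for Lebesgue measure in any dimension; on $\R^0$ it is the unit mass. The four assumptions below are those of \cite{GDA}.

\begin{assumption}
There is a $\sigma$-finite measure $\zeta$ on $\W$ such that $\alpha(x,\xi_1)$ has a density $p_x$ with respect to $\zeta$ for each $x\in\X$, and:
\begin{enumerate}
\item[(i)] $(x,w)\mapsto p_x(w)$ is lower semicontinuous (l.s.c.);
\item[(ii)] a Borel subset of $\W$ is $\zeta$-null exactly when it is Lebesgue-null in every chart.
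\end{enumerate}
\end{assumption}

\begin{assumption}
$F$ is locally Lipschitz on $\X\times\W$.
\end{assumption}

As in \cite[Appendix~B]{GDA}, we identify local Lipschitz continuity with local Lipschitz continuity in charts. This is the notion given by any Riemannian distances, and it is the one needed to define Clarke Jacobians.

For $x\in\X$ and controls $w_{1:k}=(w_1,\dots,w_k)\in\W^k$, set $S_x^0=x$, $p_x^0=1$ and
\[
S_x^{k}(w_{1:k})=F\big(S_x^{k-1}(w_{1:k-1}),w_k\big),\qquad
p_x^{k}(w_{1:k})=p_x^{k-1}(w_{1:k-1})\,p_{S_x^{k-1}(w_{1:k-1})}(w_k).
\]
From now on we write $w$ for $w_{1:k}$. Under H1 and H2, induction on $k$ shows that $(x,w)\mapsto S_x^k(w)$ is locally Lipschitz, that $(x,w)\mapsto p_x^k(w)$ is l.s.c., and that
\begin{equation}\label{eq:Pk}
P^k(x,A)=\int_{\W^k}\mathbf 1_A\big(S_x^k(w)\big)\,p_x^k(w)\,\zeta^{\otimes k}(\mathrm dw).
\end{equation}
In particular, the set $\cO_x^k=\{w: p_x^k(w)>0\}$ is open. A \emph{$k$-step path} from $x$ to $A$ is a control $w\in\cO_x^k$ with $S_x^k(w)\in A$.

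A state $x^*$ is \emph{globally attracting} if, given any $x\in\X$ and any neighborhood $U$ of $x^*$, there is a $k$-step path from $x$ to $U$ for some $k\geqslant1$. It is \emph{steadily attracting} if, given any such $x$ and $U$, there is one for all sufficiently large $k$.

The Clarke Jacobian $\partial f(w)$ of a locally Lipschitz map $f$ is, in charts, the convex hull of all limits of derivatives $\mathcal Df(w^i)$ along sequences $w^i\to w$ of points of differentiability \cite{Clarke}. The controllability condition at a state $x$ reads
\begin{equation}\tag{$\mathrm C_x$}
\text{for some $k\geqslant1$ and $w\in\overline{\cO_x^k}$, every element of $\partial S_x^k(w)$ has rank $n$.}
\end{equation}

\begin{assumption}
Some globally attracting state $x^*$ satisfies $(\mathrm C_{x^*})$.
\end{assumption}

\begin{assumption}
Some steadily attracting state $x^*$ satisfies $(\mathrm C_{x^*})$.
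\end{assumption}

\subsection{Main results}

We use the usual terminology \cite{MT}. A Borel set $A$ is \emph{accessible} if $\sum_{j\geqslant1}P^j(x,A)>0$ for all $x\in\X$. The kernel $P$ is \emph{$\varphi$-irreducible} if there is a nonzero measure $\varphi$, called an irreducibility measure, such that every $A$ with $\varphi(A)>0$ is accessible.

For a probability $b$ on $\mathbb N$, let $K_b=\sum_j b(j)P^j$. We call $P$ a \emph{T-chain} if some $K_b$ dominates a substochastic kernel $T$ such that $T(\cdot,A)$ is l.s.c.\ for each Borel set $A$ and $T(x,\X)>0$ for each $x$. A set $C$ is \emph{petite} if there are $b$ and a nonzero measure $\nu$ with $K_b(x,\cdot)\geqslant\nu$ for all $x\in C$. It is \emph{$m$-small}, or just \emph{small}, if this holds with $K_b=P^m$, where $m\geqslant1$.

A \emph{$d$-cycle} of a $\varphi$-irreducible kernel is a family of disjoint Borel sets $D_i$, $i\in\mathbb Z/d\mathbb Z$, such that $P(x,D_{i+1})=1$ for $x\in D_i$ and $\bigcup_iD_i$ carries every irreducibility measure. The kernel is \emph{aperiodic} if it has no $d$-cycle with $d\geqslant2$.

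\begin{theorem}[{Gissler, Durmus and Auger \cite[Theorem~2.2]{GDA}}]\label{thm:main}
Under H1, H2 and H3, the kernel $P$ is a $\varphi$-irreducible T-chain and all compact subsets of $\X$ are petite. If H4 holds as well, then $P$ is aperiodic and all compact subsets of $\X$ are small.
\end{theorem}

We derive it from the following statement.

\begin{proposition}\label{prop:small}
Under H1 and H2, every globally attracting state $x^*$ satisfying $(\mathrm C_{x^*})$ has a small open neighborhood.
\end{proposition}

\section{Two examples}\label{sec:examples}

In both examples $\X=\W=\R$ and $\alpha(x,\xi)=\xi$, and H1--H4 hold with $x^*=0$, $k=1$ and $w=0$.

\subsection{The rank at a fixed control is not stable}

Take Gaussian noise and $F(x,w)=\operatorname{sign}(w)\max(|w|-|x|,0)$. Then $S_0^1$ is the identity, while for every $x\neq0$ the map $S_x^1$ is constant near $w=0$. So full rank at a given control need not pass to nearby initial states, although the proof of \cite[Proposition~4.7]{GDA} uses this. What does pass to nearby states is that the image covers a fixed interval, and our proof relies on this covering.

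\subsection{More than $k$ steps may be needed}

Enumerate the rationals as $(t_i)_{i\geqslant1}$, and let $\rho$ be the probability density proportional to
\[
e^{-w^2}\Big(1+\sum_{i\geqslant1}2^{-i}|w-t_i|^{-1/2}\Big)^{-1}.
\]
The series is locally integrable, so $\rho>0$ almost everywhere. However, $\rho$ has essential infimum $0$ on every nonempty open set. Take $\zeta(\mathrm dw)=\rho(w)\,\mathrm dw$, $p_x\equiv1$ and $F(x,w)=x+w$. If $P(x,\cdot)\geqslant\nu$ on a nonempty open set $U$, then $\nu$ has a Lebesgue density $f$ with $f(y)\leqslant\rho(y-x)$ for almost all $(x,y)\in U\times\R$. This forces $\nu=0$.

Thus, under H1(ii) alone, the rank condition in $k$ steps need not give a $k$-small neighborhood, contrary to the statement of \cite[Proposition~4.12(i)]{GDA}. Theorem~\ref{thm:main} is unaffected: Lemma~\ref{lem:square} below gives a small neighborhood at a later time.

\section{Proofs}\label{sec:proofs}

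Apart from basic measure theory, we use three classical facts; see \cite[Chapters~2 and~3]{EG} for the first two.
\begin{itemize}
\item \emph{Rademacher's theorem.} A locally Lipschitz map between open subsets of Euclidean spaces is differentiable almost everywhere.
\item \emph{The volume bound.} If $E\subset\R^n$ is Borel and $f\colon E\to\R^n$ is $L$-Lipschitz, then $f(E)$ has outer Lebesgue measure at most $L^n\Leb(E)$.
\item \emph{Brouwer's theorem.} A continuous map from a closed ball of $\R^n$ to itself has a fixed point.
\end{itemize}
We assume H1 and H2 throughout. Measures and kernels are nonnegative unless they are called signed.

\subsection{Preliminary results}

\subsubsection{Accessibility}

The first lemma is standard; compare \cite[Proposition~3.2]{CA}.

\begin{lemma}\label{lem:open}
Let $U\subset\X$ be open and $j\geqslant1$. The function $P^j(\cdot,U)$ is l.s.c., and it is positive at every state from which there is a $j$-step path to $U$.
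\end{lemma}

\begin{proof}
The integrand $\mathbf 1_U(S_x^j(w))\,p_x^j(w)$ in \eqref{eq:Pk} is nonnegative and l.s.c.\ in $(x,w)$, so Fatou's lemma gives the first claim. If there is a path from $x$, the integrand is positive on a nonempty open set of controls, which has positive measure by H1(ii).
\end{proof}

\subsubsection{Controllability condition}

The rank condition gives a minorization up to an error of arbitrarily small mass.

\begin{lemma}\label{lem:cover}
Suppose that $(\mathrm C_{x^*})$ holds with the integer $k$. There are an open neighborhood $U$ of $x^*$ and a nonzero finite measure $\lambda$ on $\X$ with the following property. For each $\varepsilon>0$, there are $\delta>0$ and a kernel $R$ such that
\begin{equation}\label{eq:approx}
P^k(x,\cdot)\geqslant\delta\big(\lambda-R(x,\cdot)\big)
\quad\text{and}\quad R(x,\X)\leqslant\varepsilon
\qquad\text{for all }x\in U.
\end{equation}
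\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Let $w^*\in\overline{\cO^k_{x^*}}$ be given by $(\mathrm C_{x^*})$. As in \cite{GDA}, we first move to a point of differentiability. Since $\cO^k_{x^*}$ is open, Rademacher's theorem gives points of $\cO^k_{x^*}$ that tend to $w^*$ and at which $S^k_{x^*}$ is differentiable. In charts, the derivatives at these points are bounded, so a subsequence converges to an element of $\partial S^k_{x^*}(w^*)$. This limit has rank $n$, and surjectivity is an open condition. Hence $S^k_{x^*}$ has a surjective derivative at some $\bar w\in\cO^k_{x^*}$.

Take a product chart of $\W^k$ centered at $\bar w$ and a chart of $\X$ centered at $S^k_{x^*}(\bar w)$, and identify controls and their images with their coordinates. After a linear change of the control coordinates, we have $w=(u,v)\in\R^n\times\R^{kq-n}$ and
\[
S^k_{x^*}(u,v)=u+o(|u|+|v|).
\]
Choose $L,p_0>0$ and an open neighborhood $\mathcal N$ of $(x^*,\bar w)$ on which $S_x^k(w)$ stays in the chart, $S_x^k(w)$ is $L$-Lipschitz in $w$, and $p_x^k(w)\geqslant p_0$. For $r>0$, let $B=\{(u,v):|u|\leqslant2r,\ |v|\leqslant r\}$. Fix $r$ so small that
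\begin{equation}\label{eq:close}
\{x\}\times B\subset\mathcal N
\qquad\text{and}\qquad
|S_x^k(u,v)-u|<r\quad\text{for all }(u,v)\in B
\end{equation}
hold at $x=x^*$. By continuity and the compactness of $B$, they hold for all $x$ in an open neighborhood $U$ of $x^*$.

\emph{Step 2: covering a ball.} Let $V=\{y:|y|<r\}$, and fix $x\in U$ and $v$ with $|v|\leqslant r$. For $y\in V$, the continuous map
\[
u\longmapsto y+u-S_x^k(u,v)
\]
sends the ball $\{|u|\leqslant2r\}$ to itself, by \eqref{eq:close}. By Brouwer's theorem it has a fixed point $u$, and then $S_x^k(u,v)=y$. So for every Borel set $A\subset\X$, the image of $\{|u|\leqslant2r:S_x^k(u,v)\in A\}$ under $S_x^k(\cdot,v)$ contains $A\cap V$. By the volume bound, this set of values of $u$ has measure at least $L^{-n}\Leb(A\cap V)$. Integrating over $v$ gives
\begin{equation}\label{eq:volume}
\Leb\{w\in B:S_x^k(w)\in A\}\ \geqslant\ L^{-n}\,\Leb\{|v|\leqslant r\}\,\Leb(A\cap V)=:\lambda(A).
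\end{equation}

\emph{Step 3: the reference measure.} By H1(ii) and the Radon--Nikodym theorem, $\zeta$ has an almost everywhere positive density in each chart. Hence $\zeta^{\otimes k}$ has an almost everywhere positive Borel density $\rho$ on $B$. Given $\varepsilon$, we can therefore choose $\delta>0$ such that $B_\delta=\{w\in B:p_0\rho(w)<\delta\}$ has Lebesgue measure at most $\varepsilon$. Define the kernel
\[
R(x,A)=\Leb\{w\in B_\delta:S_x^k(w)\in A\}.
\]
Then $R(x,\X)\leqslant\varepsilon$, and for $x\in U$ we obtain from \eqref{eq:Pk} and \eqref{eq:volume}
\[
P^k(x,A)\geqslant\delta\,\Leb\{w\in B\setminus B_\delta:S_x^k(w)\in A\}\geqslant\delta\big(\lambda(A)-R(x,A)\big).\qedhere
\]
\end{proof}

If $\zeta$ is Lebesgue measure or a Riemannian volume, then $\rho$ is bounded away from zero on $B$. In that case $R=0$ for small $\delta$, so $U$ is small and the next lemma can be skipped.

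\subsubsection{Removing the error term}

Write $\sigma^+$ for the positive part of a finite signed measure $\sigma$. Recall that $\sigma^+(\X)\geqslant\sigma(\X)$, and that a measure which dominates $\sigma$ also dominates $\sigma^+$.

\begin{lemma}\label{lem:square}
If the set $U$ of Lemma~\ref{lem:cover} is accessible, then it is small.
\end{lemma}

\begin{proof}
Accessibility gives $\sum_{j\geqslant1}\lambda P^j(U)>0$. Fix $j$ with $a=\lambda P^j(U)>0$, and let $\eta$ be the restriction of $\lambda P^j$ to $U$, so that $\eta(\X)=a$. Take $\delta$ and $R$ as in \eqref{eq:approx} with $\varepsilon=a/3$, and put $Q=P^{k+j}$ and $R'=RP^j$. Composing \eqref{eq:approx} with $P^j$ gives
\begin{equation}\label{eq:loop}
Q(x,\cdot)\geqslant\delta\big(\eta-R'(x,\cdot)\big)
\quad\text{and}\quad R'(x,\X)\leqslant a/3
\qquad\text{for all }x\in U.
\end{equation}
Fix $x\in U$ and let $\eta_x=(\eta-R'(x,\cdot))^+$. Then
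\[
Q(x,\cdot)\geqslant\delta\eta_x,\qquad \eta_x\leqslant\eta,\qquad \eta_x(\X)\geqslant 2a/3 .
\]
Since $\eta_x$ is carried by $U$, we may integrate \eqref{eq:loop} against it:
\[
Q^2(x,\cdot)\ \geqslant\ \delta\,\eta_xQ\ \geqslant\ \delta^2\big(\eta_x(\X)\,\eta-\eta_xR'\big)\ \geqslant\ \delta^2\Big(\frac{2a}{3}\,\eta-\eta R'\Big)=:\sigma .
\]
The signed measure $\sigma$ does not depend on $x$, and $\sigma(\X)\geqslant\delta^2(2a^2/3-a^2/3)>0$. Thus $\sigma^+\neq0$, and $P^{2(k+j)}(x,\cdot)\geqslant\sigma^+$ for all $x\in U$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take $U$ from Lemma~\ref{lem:cover}. Since $x^*$ is globally attracting, $U$ is accessible by Lemma~\ref{lem:open}, and hence small by Lemma~\ref{lem:square}.
\end{proof}

Now let $x^*$ be the state given by H3, or the one given by H4 when H4 is assumed. By Proposition~\ref{prop:small}, there are an open neighborhood $U$ of $x^*$, an integer $m\geqslant1$ and a nonzero measure $\nu$ with $P^m(y,\cdot)\geqslant\nu$ for $y\in U$. Consequently,
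\begin{equation}\label{eq:key}
P^{j+m}(x,\cdot)\geqslant P^j(x,U)\,\nu\qquad\text{for all }x\in\X\text{ and }j\geqslant1.
\end{equation}

\subsubsection{T-chain and irreducibility}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:open}, the function $g=\sum_{j\geqslant1}2^{-j}P^j(\cdot,U)$ is l.s.c.\ and everywhere positive. Let $b$ give mass $2^{-j}$ to $j+m$ for each $j\geqslant1$. Summing \eqref{eq:key} yields
\[
K_b(x,A)\geqslant g(x)\,\nu(A)=:T(x,A).
\]
Every $A$ with $\nu(A)>0$ is therefore accessible, so $\nu$ is an irreducibility measure. The kernel $T$ is substochastic, l.s.c.\ in $x$ and of positive mass, so $P$ is a T-chain. Finally, $g$ has a positive minimum on each nonempty compact set, so compact sets are petite.
\end{proof}

\subsubsection{Aperiodicity}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
By H4 and Lemma~\ref{lem:open},
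\begin{equation}\label{eq:steady}
\text{for each $x\in\X$,}\qquad P^j(x,U)>0\quad\text{for all sufficiently large $j$.}
\end{equation}
Let $(D_i)$ be a $d$-cycle. Its union carries $\nu$, so some $D_i$ contains a point $x$, and $P^l(x,D_{i+l})=1$ for all $l$. By \eqref{eq:key} and \eqref{eq:steady}, the nonzero measure $\nu$ is carried by $D_{i+l}$ for all large $l$. If $d\geqslant2$, consecutive sets of the cycle are disjoint and this is impossible. Hence $P$ is aperiodic.

It remains to show that a nonempty compact set $C$ is small. By \eqref{eq:steady}, the Borel sets
\[
E_t=\{y:P^j(y,U)>0\text{ for all }j\geqslant t\}
\]
increase to $\X$. Fix $t\geqslant1$ with $\nu(E_t)>0$, so that $\nu P^j(U)>0$ for all $j\geqslant t$. The open sets $\{P^i(\cdot,U)>0\}$, $i\geqslant1$, cover $\X$, so for some $I$ those with $i\leqslant I$ cover $C$. Put $N=I+m+t$. Given $x\in C$, choose $i\leqslant I$ with $P^i(x,U)>0$. Since $N-i-m\geqslant t$, \eqref{eq:key} gives
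\[
P^N(x,U)\geqslant P^i(x,U)\;\nu P^{N-i-m}(U)>0 .
\]
The l.s.c.\ function $P^N(\cdot,U)$ thus has a minimum $c>0$ on $C$. By \eqref{eq:key} again, $P^{N+m}(x,\cdot)\geqslant c\,\nu$ for all $x\in C$.
\end{proof}

\end{document}
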